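\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bbbr}{\mathbb{R}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\dist}{dist}

\title{Competing with stationary strategies\\
using a continuously updated memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vovk constructed a prediction algorithm that is asymptotically as good as every
continuous stationary strategy on every sequence; the algorithm is not itself
stationary. We ask whether a stationary continuous rule can do the same if it may
maintain a bounded vector of real numbers with infinite precision. Suppose there
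are $M$ possible signal--observation pairs and the vector is updated by an
$\alpha$-H\"older map. For every non-trivial continuous convex loss function and
in every dimension, universal prediction is possible if and only if
$\alpha\le1/M$. For all larger $\alpha$ we find the optimal asymptotic regret
exactly. Lipschitz updates, and also real-time Turing machines, cannot guarantee
a smaller regret than a constant prediction does. If there are infinitely many
signals or observations, the same is true of every continuously updated compact
memory.
\end{abstract}

\section{Introduction}

In the theory of prediction of individual sequences \cite{CL}, a predictor is
compared with a class of benchmark strategies and nothing is assumed about the
source of the data. Vovk \cite{vovk} took as benchmarks all continuous functions
of the infinite past that do not refer to the current time, and constructed an
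algorithm that is asymptotically as good as each of them. His algorithm is
continuous but not stationary, since it counts the rounds and records the losses
of infinitely many experts, and he argued that no continuous stationary strategy
can replace it. An obvious way to restore stationarity is to put whatever must be
remembered into a state, and to update the state by the same continuous rule on
every round. We determine how regular such a rule can be, and how much is lost by
making it more regular.

A single real number holds unlimited information, so the size of the memory is
not the obstacle. The obstacle is the speed at which it can be read. If the update
is $\alpha$-H\"older, only about $\alpha^{-t}$ leading digits of the state can
affect the prediction made $t$ rounds later. Data with entropy $h$ per round have
about $e^{ht}$ likely continuations, each of which may call for its own
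prediction. So the predictor can be defeated by data with $h>\ln(1/\alpha)$; but
entropy in the data also hurts the benchmark. We show that this trade-off gives
the optimal regret exactly. The idea of counting what a machine can read in $t$
steps goes back to Hartmanis and Stearns \cite{HS}.

Section~\ref{sec:results} contains the definitions and
Theorems~\ref{thm:lower}--\ref{thm:exact}, which are proved in
Sections~\ref{sec:lower}--\ref{sec:exact}. Section~\ref{sec:memory} treats other
kinds of memory and compares the results with earlier work, and
Section~\ref{sec:conclusion} lists what remains open.

\section{Main results}\label{sec:results}

We use the game of \cite{vovk}. Reality first fixes an infinite past
$(x_n,y_n)$, $n\le0$. On round $n=1,2,\ldots$ she shows a signal $x_n\in\X$,
Predictor chooses $\gamma_n\in\Gamma$, Reality shows an observation $y_n\in\Y$,
and Predictor loses $\lambda(\gamma_n,y_n)$. Throughout, $\X$ and $\Y$ are
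non-empty compact metric spaces, $\Gamma$ is a non-empty compact convex set in a
Banach space, and $\lambda$ is continuous, and convex in its first argument.
After adding a constant, $0\le\lambda\le L$. We write
\[
  \Z:=\X\times\Y,\qquad M:=|\Z|,\qquad
  \sigma_n:=(\ldots,x_{n-1},y_{n-1},x_n)\in\Sigma:=\Z^\infty\times\X,
\]
where $\Sigma$ has the product topology.

A \emph{prediction strategy} gives $\gamma_n$ as a function of $\sigma_n$ and
$n$. Its \emph{regret} is
\begin{equation}\label{eq:regret}
  \Reg:=\sup\,\limsup_{N\to\infty}\frac1N\sum_{n=1}^N
  \bigl(\lambda(\gamma_n,y_n)-\lambda(D(\sigma_n),y_n)\bigr),
\end{equation}
the supremum being over all continuous $D:\Sigma\to\Gamma$ and all biinfinite
data sequences. Constant data show that $\Reg\ge0$. A strategy is
\emph{CS universal} if $\Reg=0$, and Theorem~1 of \cite{vovk} says that such a
strategy exists. At the other extreme, the best constant prediction has regret
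\[
  R_0:=\min_{\gamma_0\in\Gamma}\ \max_{\gamma\in\Gamma,\,y\in\Y}
  \bigl(\lambda(\gamma_0,y)-\lambda(\gamma,y)\bigr).
\]
If $R_0=0$, one prediction is optimal for all observations. We exclude this
trivial case and assume $R_0>0$; in particular, $|\Y|\ge2$.

\subsection*{Recurrent prediction strategies}

A \emph{recurrent strategy} consists of a compact metric space $S$, an initial
state $s_1\in S$, and continuous maps $F:S\times\Sigma\times\Y\to S$ and
$G:S\times\Sigma\to\Gamma$. It plays according to
\[
  \gamma_n:=G(s_n,\sigma_n),\qquad s_{n+1}:=F(s_n,\sigma_n,y_n).
\]
Continuous stationary strategies are the case where $S$ is a point. A recurrent
strategy is \emph{simple} if $F$ and $G$ depend on $\sigma_n$ only through $x_n$.
It is \emph{$\alpha$-H\"older}, for $\alpha\in(0,1]$, if $S\subseteq\bbbr^d$ for
some $d$ and there is a constant $C$ such that
\[
  \|F(s,\sigma,y)-F(s',\sigma,y)\|\le C\|s-s'\|^\alpha
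  \quad\text{for all }s,s',\sigma,y.
\]
Nothing beyond continuity is required of $G$.

Let $F^t(s,\sigma)$ be the state obtained from $s$ by performing the updates for
the last $t$ completed rounds recorded in $\sigma$. Thus $F^t$ is continuous and
$s_n=F^t(s_{n-t},\sigma_n)$ for $n>t$. Let $V(t,\delta)$ be the smallest size of
a set $S_0\subseteq S$ such that every $s\in S$ has some $s'\in S_0$ with
\begin{equation}\label{eq:spanning}
  \sup_{\sigma\in\Sigma}\dist\bigl(F^t(s,\sigma),F^t(s',\sigma)\bigr)\le\delta.
\end{equation}
It is finite by uniform continuity. The \emph{access rate} of the strategy is
\[
  \kappa:=\sup_{\delta>0}\,\limsup_{t\to\infty}
  \frac1t\ln\bigl(1+\ln V(t,\delta)\bigr)\in[0,\infty].
\]
Informally, about $e^{\kappa t}$ bits of the state can be reached in $t$ rounds.
The definition resembles Bowen's definition of topological entropy \cite{bowen},
with one more logarithm.

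\subsection*{The optimal regret function}

For a finitely supported probability distribution $p$ on $\Y$, put
\[
  \lambda(\gamma,p):=\sum_yp(y)\lambda(\gamma,y),\quad
  \Lambda(p):=\min_\gamma\lambda(\gamma,p),\quad
  H(p):=-\sum_yp(y)\ln p(y).
\]
An \emph{ensemble} is a random distribution $P$ of this kind that takes finitely
many values. The expected reduction in loss from being told $P$, which is
DeGroot's \cite{degroot} measure of information, is
\[
  I(P):=\Lambda(\E P)-\E\Lambda(P).
\]
For finite $\X$ and $\Y$ and $c\in[0,\infty]$, define
\begin{equation}\label{eq:R}
  R(c):=\sup\bigl\{I(P):\ \ln|\X|+\E H(P)>c\bigr\},
\end{equation}
with $\sup\emptyset:=0$. We will see in Lemma~\ref{lem:R} that $R(0)=R_0$ and that
$R(c)>0$ exactly when $c<\ln M$.

\subsection*{Lower bounds: arbitrary compact memory}

\begin{theorem}\label{thm:lower}
Let $\X$ and $\Y$ be finite. Every recurrent strategy with access rate $\kappa$
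has $\Reg\ge R(\kappa)$.
\end{theorem}

\begin{theorem}\label{thm:infinite}
If $\X$ or $\Y$ is infinite, every recurrent strategy has $\Reg\ge R_0$.
\end{theorem}

In the proofs, Reality draws the data from a stationary ergodic distribution and
the benchmark $D$ looks at a bounded number of past rounds.

\subsection*{Exact results: finite-dimensional memory}

\begin{theorem}\label{thm:threshold}
Let $\X$ and $\Y$ be finite and $\alpha\in(0,1]$. A CS universal
$\alpha$-H\"older strategy exists if and only if $\alpha\le1/M$. When it exists,
it can be chosen simple, with $S=[0,1]$.
\end{theorem}

\begin{theorem}\label{thm:exact}
Let $\X$ and $\Y$ be finite and $\alpha\in(0,1]$. The infimum of $\Reg$ over all
$\alpha$-H\"older strategies equals $R(\ln(1/\alpha))$. The infimum is the same
over simple $\alpha$-H\"older strategies with $S=[0,1]$.
\end{theorem}

For $\alpha=1$ the infimum is $R_0$. Hence a recurrent neural network with
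bounded state, locally Lipschitz update and continuous output has no better
worst-case regret than a constant, whatever its size and weights, and even with
exact real arithmetic.

As an example, let $|\X|=1$, $\Y=\{0,1\}$, $\Gamma=[0,1]$ and $\alpha\ge1/2$. Let
$p_\alpha\le1/2$ be the parameter of the Bernoulli distribution with entropy
$\ln(1/\alpha)$. The optimal regret is
\[
  \tfrac12-p_\alpha\quad\text{for }\lambda(\gamma,y)=|y-\gamma|,
  \qquad
  \bigl(\tfrac12-p_\alpha\bigr)^2\quad\text{for }\lambda(\gamma,y)=(y-\gamma)^2.
\]
Indeed, with $U:=2P(1)-1$ we have $I(P)\le\frac12(\E U^2)^{1/2}$ and
$I(P)\le\frac14\E U^2$, respectively, while
$H(P)=\ln2-\sum_{k\ge1}U^{2k}/(2k(2k-1))$ is decreasing and concave in $U^2$. By
Jensen's inequality it suffices in \eqref{eq:R} to consider symmetric $U$ with
constant $|U|$, for which both bounds on $I(P)$ are equalities.

\begin{remark}
For the log loss $\lambda(\gamma,y)=-\ln\gamma(y)$, where $\gamma$ ranges over
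the strictly positive distributions on a finite $\Y$ and $|\X|=1$, the optimal
regret is
\[
  \max\bigl(0,\ln(\alpha M)\bigr).
\]
This prediction space is not compact. However, mixing with the uniform
distribution, taken with weight $\theta\in(0,1)$, maps it into the compact convex
set $\{\gamma:\min_y\gamma(y)\ge\theta/M\}$ and raises each loss by at most
$\theta':=-\ln(1-\theta)$. In the restricted game $H\le\Lambda\le H+\theta'$.
Applying Theorem~\ref{thm:exact} and letting $\theta\to0$ gives the supremum of
$H(\E P)-\E H(P)$ subject to $\E H(P)>\ln(1/\alpha)$. Since a random cyclic shift
of any distribution has uniform mean, this supremum is as stated.
\end{remark}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We use the following consequence of Hoeffding's lemma (\cite{CL}, Lemmas A.1 and
A.13). Suppose each of $U_1,\ldots,U_V$ is a sum of independent random variables
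lying in intervals whose squared lengths add up to at most $b$. Then, however the
$U_j$ depend on each other,
\begin{equation}\label{eq:maximal}
  \E\min_jU_j\ge\min_j\E U_j-\sqrt{b\ln V/2}.
\end{equation}

In the next lemma $\X$ and $\Y$ need not be finite.

\begin{lemma}\label{lem:key}
For every recurrent strategy and every $\epsilon>0$ there is $\delta>0$ with the
following property. Let $\X_0\subseteq\X$ be finite and non-empty, and let $P$ be
an ensemble. Let $W_1,W_2,\ldots$ be independent copies of $P(y)/|\X_0|$, where,
given $P$, the observation $y$ is drawn from $P$. Then, for all $t\ge1$ and $w>0$,
\begin{equation}\label{eq:key}
  \Reg\ge I(P)-2\epsilon-L\,\Prob(W_1\cdots W_t>w)-L\sqrt{w\ln V(t,\delta)/2}.
\end{equation}
\end{lemma}

\begin{proof}
Choose $\delta$ so that $\lambda(G(s,\sigma),y)$ changes by at most $\epsilon$
when $s$ moves by at most $\delta$, for all $\sigma$ and $y$. Fix $t$ and $w$, and
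let $S_0=\{s^{(1)},\ldots,s^{(V)}\}$ be as in \eqref{eq:spanning}, with
$V=V(t,\delta)$. The maps
\[
  D_j(\sigma):=G\bigl(F^t(s^{(j)},\sigma),\sigma\bigr),\qquad j=1,\ldots,V,
\]
are continuous. For $n>t$ there is an index $j$, determined by $s_{n-t}$, such
that
\begin{equation}\label{eq:close}
  |\lambda(\gamma_n,y)-\lambda(D_j(\sigma_n),y)|\le\epsilon
  \quad\text{for all }y.
\end{equation}
By uniform continuity, choose $m$ so that every $\lambda(D_j(\sigma),y)$ changes
by at most $\epsilon$ when $\sigma$ is altered outside its current signal and its
last $m+t$ completed rounds.

\medskip\noindent\emph{The data.}
Let $\Y_0\subseteq\Y$ be a finite set with at least two elements that supports all
values of $P$, and put $\Z_0:=\X_0\times\Y_0$. Take an integer $T>m+t$ and put
$k:=\lceil\sqrt T\rceil$. Attach to each word $u$ over $\Z_0$ of length less than
$T$ a \emph{label} $P_u$, the labels being independent copies of $P$.
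Independently, choose a \emph{marker} $\omega\in\Z_0^k$ uniformly. The labels and
the marker form the \emph{environment}. It is drawn only once and has finitely
many possible values.

Given the environment, a \emph{body} is a word of length $T$ generated letter by
letter: after the prefix $u$, the signal is uniform on $\X_0$ and the observation
is drawn independently from $P_u$. A \emph{block} is $\omega$ followed by a body.
The data are a biinfinite concatenation of blocks whose bodies are independent
given the environment. The position of round 1 in its block, called the
\emph{phase}, is uniform and independent of everything else. Given the
environment, the data are a function of a stationary irreducible finite Markov
chain (the current body and the position in the block), and so are stationary and
ergodic.

Fix $n>t$. Until the last step of the proof, condition on a phase for which round
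$n$ is at a position $i>m+t$ of a body. Write the first $i-1$ letters of that body
as $uv$, where $|v|=t$ and $|u|\ge m$.

\medskip\noindent\emph{The benchmark's loss.}
The benchmark $D$ depends on the environment. It finds the latest occurrence of
$\omega$ within the last $k+T-1$ completed rounds. If $u'$ is the word following
that occurrence, it outputs a fixed minimizer of $\lambda(\cdot,P_{u'})$; if there
is no occurrence, it outputs a fixed prediction. This defines $D$ on the finite
subset $\Z_0^{k+T-1}$ of $\Z^{k+T-1}$. As $\Gamma$ is convex, a partition of unity
extends it continuously to $\Z^{k+T-1}$, and so to $\Sigma$.

For a given body and a given position $l$ in it, exactly one value of $\omega$
makes an occurrence of $\omega$ end at that position. This is obvious for
$l\ge k$. For $l<k$, such an occurrence means that the last $l$ letters of
$\omega$ are the first $l$ letters of the body and that $\omega_a=\omega_{a+l}$
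for $a\le k-l$, which determines $\omega$. The body is independent of $\omega$, so
the probability that $D$ finds a false occurrence on round $n$ is at most
$T2^{-k}$. The label $P_{uv}$ is not used in generating $uv$, and so is
distributed as $P$. Hence
\begin{equation}\label{eq:benchmark}
  \E\lambda(D(\sigma_n),y_n)\le\E\Lambda(P)+LT2^{-k}.
\end{equation}

\medskip\noindent\emph{Predictor's loss.}
Fix a letter $z_*\in\Z_0$. For the current $u$, a word $v\in\Z_0^t$ and a
distribution $p$, put
\[
  f_j(v,p):=\frac1{|\X_0|}\sum_{x\in\X_0}
  \lambda\bigl(D_j(\ldots z_*z_*\,u\,v\,x),p\bigr).
\]
This function is affine in $p$, lies between $\Lambda(p)$ and $L$, and does not
involve the environment. Let $q(v)$ be the probability, given the environment,
that $u$ is continued by $v$. It is determined by the labels $P_{uv'}$ with
$|v'|<t$.

Condition on the environment and on all data before round $n-t$. This fixes $u$
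and $s_{n-t}$. By \eqref{eq:close}, the choice of $m$, and $f_j\ge0$, the
conditional expectation of $\lambda(\gamma_n,y_n)$ is at least
\[
  \min_jU_j-2\epsilon,\qquad\text{where}\quad
  U_j:=\sum_{v:\,q(v)\le w}q(v)f_j(v,P_{uv}).
\]
Whatever Predictor has learned from earlier blocks affects only the index $j$,
over which we have minimized. The bound depends only on $u$ and the labels
$P_{uv'}$ with $|v'|\le t$. To find its expectation we may therefore condition on
$u$ alone, and then these labels are independent copies of $P$.

Condition further on the labels with $|v'|<t$, which fixes $q$. The summands of
$U_j$ are now independent. The one indexed by $v$ lies in $[0,Lq(v)]$ and has mean
$q(v)f_j(v,\E P)\ge q(v)\Lambda(\E P)$. The squared lengths of these intervals add
up to at most $L^2w$. By \eqref{eq:maximal}, the conditional expectation of
$\min_jU_j$ is at least
\[
  \Lambda(\E P)-L\sum_{v:\,q(v)>w}q(v)-L\sqrt{w\ln V/2}.
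\]
Each letter of the random continuation $v$ is generated from a label not used
earlier in the body. So, given only $u$, the variable $q(v)$ is distributed as
$W_1\cdots W_t$, and the last sum has expectation $\Prob(W_1\cdots W_t>w)$. Thus
\begin{equation}\label{eq:predictor}
  \E\lambda(\gamma_n,y_n)\ge\Lambda(\E P)-2\epsilon
  -L\,\Prob(W_1\cdots W_t>w)-L\sqrt{w\ln V/2}.
\end{equation}

\medskip\noindent\emph{Averaging.}
The phases considered so far have total probability $(T-m-t)/(T+k)$, and for the
others the difference of the two losses is at least $-L$. Let $r$ be any number
below the right-hand side of \eqref{eq:key}. By \eqref{eq:benchmark} and
\eqref{eq:predictor}, if $T$ is large enough then
\[
  \E\bigl(\lambda(\gamma_n,y_n)-\lambda(D(\sigma_n),y_n)\bigr)\ge r
  \quad\text{for all }n>t.
\]
There are finitely many environments, so for one of them the conditional
expectation of the average in \eqref{eq:regret} has upper limit at least $r$. The
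averages are bounded, so by Fatou's lemma their upper limit has conditional
expectation at least $r$. Hence $\Reg\ge r$.
\end{proof}

To prove Theorem~\ref{thm:lower}, let $P$ be an ensemble with
$h:=\ln|\X|+\E H(P)>\kappa$; if there is none, $R(\kappa)=0$ and we are done.
Choose $h'\in(\kappa,h)$ and apply Lemma~\ref{lem:key} with $\X_0=\X$ and
$w=e^{-h't}$. Since $\E\ln W_1=-h$, the law of large numbers gives
$\Prob(W_1\cdots W_t>w)\to0$ as $t\to\infty$. Since $h'>\kappa$, also
$w\ln V(t,\delta)\to0$. So $\Reg\ge I(P)-2\epsilon$ for every $\epsilon>0$, and
the theorem follows.

\section{Proof of Theorem \ref{thm:infinite}}\label{sec:infinite}

We need Fan's minimax theorem \cite{fan} in this form: if $\Pi$ is a convex set
and $f:\Gamma\times\Pi\to\bbbr$ is continuous and convex in its first argument and
affine in its second, then $\min_\Gamma\sup_\Pi f=\sup_\Pi\min_\Gamma f$.

The \emph{$\theta$-mixture} of ensembles $P'$ and $P''$ is the ensemble that is
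drawn as $P'$ with probability $1-\theta$ and as $P''$ with probability $\theta$.

\begin{lemma}\label{lem:R}
\begin{enumerate}
\item[(a)] $I(P)\ge0$ for all $P$, and $\sup_PI(P)=R_0$.
\item[(b)] The $\theta$-mixture $P$ of $P'$ and $P''$ has
  $I(P)\ge(1-\theta)I(P')+\theta I(P'')$.
\item[(c)] For finite $\X$ and $\Y$, the function $R$ is non-increasing, is
  continuous on $(0,\ln M)$, and satisfies $R(0)=R_0$. Moreover, $R(c)>0$ if and
  only if $c<\ln M$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\Lambda$ is concave, which gives (b) and $I\ge0$. If $\gamma_0$
attains the minimum defining $R_0$, then
$I(P)\le\E(\lambda(\gamma_0,P)-\Lambda(P))\le R_0$. By the minimax theorem,
\[
  R_0=\sup_p\,\min_{\gamma_0}\sum_yp(y)
  \Bigl(\lambda(\gamma_0,y)-\min_\gamma\lambda(\gamma,y)\Bigr),
\]
where $p$ ranges over the finitely supported distributions. The minimum over
$\gamma_0$ equals $I(P)$ when $P$ is the point mass at an observation drawn from
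$p$. This proves (a).

Clearly $R$ is non-increasing, and it vanishes for $c\ge\ln M$ because
$H\le\ln|\Y|$. Since $\E H(P)$ is affine under mixing, (b) shows that $R$ is
concave on $[0,\ln M)$, hence continuous on $(0,\ln M)$. Taking $P''$ to be the
non-random uniform distribution on $\Y$, we get $R(c)\ge(1-\theta)R_0$ whenever
$\theta\in(0,1)$ and $\ln|\X|+\theta\ln|\Y|>c$. This gives the rest of (c).
\end{proof}

To prove Theorem~\ref{thm:infinite}, fix $\epsilon\in(0,1)$, the corresponding
$\delta$ of Lemma~\ref{lem:key}, and an ensemble $P'$ with
$I(P')\ge R_0-\epsilon$. Let $l$ be a positive integer and put $w:=1/l$.

If $\X$ is infinite, take $P:=P'$, $|\X_0|=l$ and $t:=1$. Then $W_1\le w$ always.
If $\Y$ is infinite, take $|\X_0|=1$, let $P$ be the $\epsilon$-mixture of $P'$
and the uniform distribution on $l$ points of $\Y$, and choose $t$ with
$(1-\epsilon)^t\le\epsilon$. Each $W_i$ is at most 1 and equals $w$ with
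probability at least $\epsilon$, so $\Prob(W_1\cdots W_t>w)\le\epsilon$. In both
cases Lemma~\ref{lem:key} gives
\[
  \Reg\ge(1-\epsilon)(R_0-\epsilon)-(2+L)\epsilon
  -L\sqrt{\ln V(t,\delta)/(2l)}.
\]
Neither $t$ nor $\delta$ depends on $l$. Let $l\to\infty$ and then
$\epsilon\to0$.

\section{Proof of Theorem \ref{thm:threshold}}\label{sec:threshold}

From now on $\X$ and $\Y$ are finite. The necessity of $\alpha\le1/M$ follows from
Theorem~\ref{thm:lower}, Lemma~\ref{lem:R}(c) and the next lemma.

\begin{lemma}\label{lem:holder}
An $\alpha$-H\"older strategy has access rate at most $\ln(1/\alpha)$.
\end{lemma}

\begin{proof}
We may assume $C\ge1$ and $\delta<1$. By induction,
\[
  \|F^t(s,\sigma)-F^t(s',\sigma)\|\le C^t\|s-s'\|^{\alpha^t}.
\]
So any $r$-net of $S$ with $r:=(\delta C^{-t})^{\alpha^{-t}}$ satisfies
\eqref{eq:spanning}. A compact subset of $\bbbr^d$ has $r$-nets of size
$O(r^{-d})$. Hence $\ln V(t,\delta)=O(t\alpha^{-t})$ for fixed $\delta$.
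\end{proof}

\subsection*{Two reductions}

The following observations are used here and in the next section.

First, there is a CS universal strategy that ignores the infinite past. Take the
strategy of \cite{vovk} and give it a fixed past instead of the true one. Every
continuous $D$ is uniformly continuous, so the effect of this replacement on its
loss on round $n$ tends to 0. The resulting strategy is therefore CS universal. We
write it as a function
\[
  A:\Z^*\times\X\to\Gamma,
\]
where $\Z^*$ is the set of finite words over $\Z$, including the empty word
$\square$, and $A(u,x)$ is the prediction for signal $x$ when the rounds played so
far form the word $u$.

Second, a simple $\alpha$-H\"older strategy with a compact state space
$S\subseteq[0,1]$ extends to one with state space $[0,1]$. Extend each map
$f:=F(\cdot,x,y)$ by McShane's formula
$s\mapsto\min_{s'\in S}(f(s')+C|s-s'|^\alpha)$ and truncate the values to $[0,1]$.
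Extend each $G(\cdot,x)$ linearly across the gaps of $S$, and by constants beyond
its end-points. The predictions do not change.

\subsection*{The construction}

On $[0,1]$ a $1/M$-H\"older map is $\alpha$-H\"older for all $\alpha\le1/M$, so it
suffices to treat $\alpha=1/M$. Identify $\Z$ with $\{1,\ldots,M\}$. The states
are the functions $b:\Z^*\to\{0,1\}$, with the product topology. On seeing the
letter $z$, the state $b$ is replaced by $b_z$, where $b_u(v):=b(uv)$.

Every non-empty compact metric space is a continuous image of the Cantor space
(\cite{kechris}, Theorem 4.18), so there is a continuous surjection
$\psi:\{0,1\}^\infty\to\Gamma^{\X}$. Define the continuous output map
\[
  G(b,x):=\psi\bigl(b(2),b(21),b(211),\ldots\bigr)(x).
\]
The word $u21^i$ determines both $u$ and $i\ge0$. We can therefore choose the
initial state $b$ so that, for every $u$, the sequence $(b(u21^i))_{i\ge0}$ is
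mapped by $\psi$ to $A(u,\cdot)$. After the word $u$ the state is $b_u$, and the
prediction is exactly $A(u,x)$.

It remains to place the states in $[0,1]$. The rules $\nu(\square):=0$ and
$\nu(zv):=M\nu(v)+z$ define a bijection $\nu:\Z^*\to\{0,1,\ldots\}$. Put
\[
  \pi(b):=2\sum_vb(v)\,3^{-\nu(v)-1}.
\]
If $j$ is the least $\nu(v)$ with $b(v)\ne b'(v)$, then
$3^{-j-1}\le|\pi(b)-\pi(b')|\le3^{-j}$. So $\pi$ is a homeomorphism onto its
image. If $b_z(v)\ne b'_z(v)$, then $M\nu(v)+z\ge j$, and so $\nu(v)\ge j/M-1$.
Hence
\[
  |\pi(b_z)-\pi(b'_z)|\le3^{1-j/M}\le9\,|\pi(b)-\pi(b')|^{1/M}.
\]
The second reduction completes the proof.

\section{Proof of Theorem \ref{thm:exact}}\label{sec:exact}

The lower bound follows from Theorem~\ref{thm:lower}, Lemma~\ref{lem:holder} and
the monotonicity of $R$. It is attained by a constant prediction for $\alpha=1$,
and by the strategy of Theorem~\ref{thm:threshold} for $\alpha\le1/M$. Suppose
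$1/M<\alpha<1$, and let $r>R(\ln(1/\alpha))$. By the continuity of $R$ we can fix
$c$ with
\[
  0<c<\ln(1/\alpha)<\ln M,\qquad R(c)<r.
\]

The state can no longer be ready with the prediction of $A$ for every
continuation of the data. We will follow $A$ only along those continuations on
which it beats a default prediction $\gamma_0$ by about $r$ per round or more.
The first step is to choose $\gamma_0$ so that there are few of them.

\subsection*{The default prediction}

\begin{lemma}\label{lem:dual}
There exist $\gamma_0\in\Gamma$ and $\eta>0$ such that, for all
$\gamma\in\Gamma$,
\begin{equation}\label{eq:dual}
  |\X|\sum_{y\in\Y}
  \exp\Bigl(\eta\bigl(\lambda(\gamma_0,y)-\lambda(\gamma,y)-r\bigr)\Bigr)\le e^c.
\end{equation}
\end{lemma}

\begin{proof}
Consider the set of $(h,v)\in\bbbr^2$ such that $h\le\ln|\X|+\E H(P)$ and
$v\le I(P)$ for some ensemble $P$. It is convex by Lemma~\ref{lem:R}(b), and by
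\eqref{eq:R} it is disjoint from the quadrant $\{h>c,\ v>R(c)\}$. Separating the
two sets gives $a,b\ge0$, not both zero, with $a(h-c)+b(v-R(c))\le0$ on the first
set. That set contains $(\ln M,0)$ and $\ln M>c$, so $b>0$. Since $r>R(c)$ and $H$
is bounded, a number $\mu>0$ slightly larger than $a/b$ satisfies
\[
  I(P)+\mu\bigl(\ln|\X|+\E H(P)-c\bigr)\le r\quad\text{for all }P.
\]
The left-hand side equals
\[
  \min_{\gamma_0}\E\Bigl(\lambda(\gamma_0,P)-\Lambda(P)
  +\mu\bigl(\ln|\X|+H(P)-c\bigr)\Bigr),
\]
and the expectation is affine in the law of $P$. By the minimax theorem a single
$\gamma_0$ serves for all $P$. In particular, for every distribution $p$ and every
$\gamma$,
\[
  \lambda(\gamma_0,p)-\lambda(\gamma,p)+\mu\bigl(\ln|\X|+H(p)-c\bigr)\le r.
\]
Put $\eta:=1/\mu$ and $g(y):=\eta(\lambda(\gamma_0,y)-\lambda(\gamma,y))$, and
take $p(y)$ proportional to $e^{g(y)}$. Then
$\sum_yp(y)g(y)+H(p)=\ln\sum_ye^{g(y)}$, and the last inequality becomes
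\eqref{eq:dual}.
\end{proof}

\subsection*{A strategy that rarely leaves the default}

\begin{lemma}\label{lem:sparse}
For every $\epsilon>0$ there are a strategy $B:\Z^*\times\X\to\Gamma$ with
finitely many values and a constant $C_0$ such that:
\begin{enumerate}
\item[(a)] for all data and all $N$, the loss of $B$ over the first $N$ rounds
  exceeds that of $A$ by at most $(r+3\epsilon)N$;
\item[(b)] for all $u\in\Z^*$ and $j\ge0$, we have $B(uv,\cdot)\equiv\gamma_0$ for
  all but at most $C_0e^{cj}$ words $v$ of length $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Round the values of $A$ to a finite subset of $\Gamma$ so that no loss changes by
more than $\epsilon$, and call the result $A_0$. For $u\in\Z^*$ and $z=(x,y)$
define the integer
\[
  a(u,z):=\left\lceil
  \frac{\lambda(A_0(u,x),y)+r-\lambda(\gamma_0,y)}{\epsilon}\right\rceil.
\]
These integers are bounded; fix a positive integer $K$ with $a(u,z)^2\le2K$ for
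all $u,z$. Define the \emph{debt} $Q$ and the strategy $B$ by
\begin{gather*}
  Q(\square):=0,\qquad Q(uz):=\max\bigl(0,\,Q(u)+a(u,z)\bigr),\\
  \theta(u):=\min\bigl(1,Q(u)/K\bigr),\qquad
  B(u,x):=(1-\theta(u))A_0(u,x)+\theta(u)\gamma_0.
\end{gather*}
The debt is an integer, so $B$ takes finitely many values.

(a) Write $Q_n$, $\theta_n$, $a_n$ for the values on round $n$, so that $Q_1=0$
and $Q_{n+1}=\max(0,Q_n+a_n)$. By the convexity of $\lambda$ and the definition of
$a_n$, the loss of $B$ on round $n$ exceeds that of $A_0$ by at most
\begin{equation}\label{eq:step}
  \theta_n(r+\epsilon-\epsilon a_n)\le r+\epsilon-\epsilon\theta_na_n.
\end{equation}
Let $\Psi(q):=\int_0^q\min(1,s/K)\,ds$ for $q\ge0$ and $\Psi(q):=0$ for $q<0$.
Then $\Psi\ge0$, its derivative is $(1/K)$-Lipschitz, and $\Psi'(Q_n)=\theta_n$.
Hence
\[
  \Psi(Q_{n+1})=\Psi(Q_n+a_n)\le\Psi(Q_n)+\theta_na_n+\frac{a_n^2}{2K}
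  \le\Psi(Q_n)+\theta_na_n+1.
\]
Summing gives $-\sum_{n\le N}\theta_na_n\le N$. Together with \eqref{eq:step} and
the cost $\epsilon N$ of replacing $A$ by $A_0$, this proves (a).

(b) By \eqref{eq:dual}, applied to $\gamma=A_0(u,x)$ for each $x$, we have
$\sum_ze^{-\eta\epsilon a(u,z)}\le e^c$ for every $u$. For $v=z_1\ldots z_j$ put
$a(u,v):=\sum_{i=1}^ja(uz_1\ldots z_{i-1},z_i)$. Induction on $j$ gives
\[
  \sum_{|v|=j}e^{-\eta\epsilon a(u,v)}\le e^{cj},
  \qquad Q(uv)\ge Q(u)+a(u,v)\ge a(u,v).
\]
If $B(uv,\cdot)\not\equiv\gamma_0$, then $Q(uv)<K$, so $v$ contributes more than
$e^{-\eta\epsilon K}$ to the sum. Thus (b) holds with $C_0:=e^{\eta\epsilon K}$.
\end{proof}

\subsection*{The proof}

By part (a), $B$ has regret at most $r+3\epsilon$. Since $r>R(\ln(1/\alpha))$ and
$\epsilon>0$ are arbitrary, it remains to implement $B$ as a simple
$\alpha$-H\"older strategy on $[0,1]$.

Let $\Gamma_1$ be the finite set of values of $B$. For a function
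$b:\Z^*\times\X\to\Gamma_1$ put $b_u(v,x):=b(uv,x)$. Let $S$ be the closure of
$\{B_u:u\in\Z^*\}$ in the product topology. It is compact and is mapped into
itself by each $b\mapsto b_z$. With the initial state $B$, the update
$b\mapsto b_z$ and the output $G(b,x):=b(\square,x)$, we obtain a simple recurrent
strategy that makes the same predictions as $B$. Let $\tau(b,b')$ be the least
length of a word $v$ with $b(v,\cdot)\ne b'(v,\cdot)$, or $\infty$ if $b=b'$. Then
\begin{equation}\label{eq:tau}
  \tau(b_z,b'_z)\ge\tau(b,b')-1.
\end{equation}

Let $V_t$ be the number of distinct restrictions of elements of $S$ to words of
length at most $t$. Each is the restriction of some $B_u$. By part (b), it can be
described by a list of $O(e^{ct})$ words together with the predictions made at
them. An entry of the list has at most $M^{t+1}|\Gamma_1|^{|\X|}$ possible values,
so
\begin{equation}\label{eq:count}
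  \ln V_t=O\bigl((t+1)e^{ct}\bigr).
\end{equation}
Number these restrictions, and let $\iota_t(b)\in\{0,\ldots,V_t-1\}$ be the number
of the restriction of $b$.

Choose $\beta$ with $\max(e^c,\alpha^{-1/2})<\beta<1/\alpha$. For a constant $J>0$
put
\[
  \delta_t:=\exp(-J\beta^t),\qquad
  \Delta_t:=\delta_{t+1}^\alpha=\delta_t^{\alpha\beta},\qquad t=0,1,\ldots.
\]
If $J$ is large enough, then for all $t$
\[
  V_t\delta_t\le\Delta_t,\qquad
  \Delta_{t+1}\le\delta_t/4,\qquad
  \Delta_0\le1/2.
\]
The first inequality uses \eqref{eq:count}, $\beta>e^c$ and $\alpha\beta<1$; the
second uses $\alpha\beta^2>1$. They imply $\Delta_{t+1}\le\Delta_t/4$, and so
$\sum_{j\ge t}\Delta_j\le2\Delta_t$. Define
\[
  \pi(b):=\sum_{t\ge0}\iota_t(b)\,\delta_t\in[0,1].
\]
If $\tau(b,b')=t<\infty$, the series for $\pi(b)$ and $\pi(b')$ first differ in
term $t$. Therefore
\[
  \delta_t/2\le\delta_t-2\Delta_{t+1}\le|\pi(b)-\pi(b')|
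  \le2\Delta_t=2\delta_{t+1}^\alpha.
\]
Thus $\pi$ is a homeomorphism onto a compact subset of $[0,1]$, and by
\eqref{eq:tau}
\[
  |\pi(b_z)-\pi(b'_z)|\le2\delta_t^\alpha\le4\,|\pi(b)-\pi(b')|^\alpha.
\]
The update is $\alpha$-H\"older on $\pi(S)$, and the second reduction of
Section~\ref{sec:threshold} completes the proof.

\section{Memory and continuity}\label{sec:memory}

Neither the boundedness of the state nor the continuity of the output can be
dropped from the lower bounds. With $\Z=\{1,\ldots,M\}$ and $s_1=0$, each of the
Lipschitz updates $s\mapsto Ms+z$ and $s\mapsto(s+z)/(M+1)$ records the whole word
seen so far. The first is unbounded, and $A$ can be read from it by a continuous
$G$. The second stays in $[0,1]$, and $A$ can be read from it by a discontinuous
$G$.

A clock, on the other hand, does not help. Suppose $F$ and $G$ depend on $n$, but
form equicontinuous families and have a common H\"older constant $C$. The proof of
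Lemma~\ref{lem:key} treats one round at a time, and $\delta$, $m$ and the net of
Lemma~\ref{lem:holder} can then be chosen independently of $n$. So the lower bound
$R(\ln(1/\alpha))$ still holds.

\subsection*{Other kinds of memory}

Consider a Turing machine with finitely many tapes, of any finite dimension and
with one head each, that makes a bounded number of steps per round. Record each
tape relative to its head. The configurations then form a compact metrizable
space on which the update is continuous. Let the prediction be any continuous
function of the configuration, such as the binary fraction written to the right of
one of the heads. For fixed $\delta$, the state after $t$ rounds is determined to
within $\delta$ by the data, the control state and the cells at distance $O(t)$
from the heads. So $\ln V(t,\delta)$ is bounded by a polynomial in $t$, the access
rate is 0, and Theorem~\ref{thm:lower} gives the following.

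\begin{corollary}
Every such real-time Turing machine has $\Reg\ge R_0$.
\end{corollary}

Lipschitz updates do become useful on infinite-dimensional state spaces. Let
$\mathcal H_\epsilon(S)$ be the $\epsilon$-entropy \cite{KT}, the logarithm of the
least number of sets of diameter at most $2\epsilon$ that cover $S$.

\begin{corollary}
Let $C>1$ and $p>0$. Among the recurrent strategies whose update is $C$-Lipschitz
in the state and for which $\mathcal H_\epsilon(S)=O(\epsilon^{-p})$, the infimum
of $\Reg$ is $R(p\ln C)$. One of them is CS universal if and only if $C^p\ge M$.
\end{corollary}

\begin{proof}
A $\delta C^{-t}$-net satisfies \eqref{eq:spanning}, so $\kappa\le p\ln C$ and
Theorem~\ref{thm:lower} applies. For the converse, give the spaces of functions
$b$ in Sections~\ref{sec:threshold} and~\ref{sec:exact} the metric $C^{-\tau}$,
where $\tau$ is the least length of a word on which two states differ. By
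\eqref{eq:tau} the updates are $C$-Lipschitz. The first space has $C^{-t}$-entropy
$O(M^t)$, which is $O(C^{pt})$ if $C^p\ge M$. If $C^p<M$, use the second space with
$\alpha:=C^{-p}$; its $C^{-t}$-entropy is $O(C^{pt})$ by \eqref{eq:count}.
\end{proof}

\subsection*{Earlier work}

The closest earlier statement is the observation in Section~7 of \cite{vovk} that
a continuous stationary strategy cannot be CS universal. The argument sketched
there uses a continuous self-map of $\Gamma$ without fixed points, which by
Schauder's theorem is not available for compact convex $\Gamma$.
Theorems~\ref{thm:lower} and~\ref{thm:infinite} contain that statement as the case
of a one-point state space.

Universal prediction of individual sequences against Markov and finite-state
benchmarks is due to Feder, Merhav and Gutman \cite{FMG}. The regret of predictors
that themselves have finitely many states is studied in \cite{MF,DF}, and that of
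predictors with bounded recall in \cite{LS,SV}. Bondaschi et al.\ \cite{mamba}
show that a recurrent model of finite precision needs a state of size exponential
in $k$ to approximate the Laplace estimator for Markov chains of order $k$. These
lower bounds rest on a limit to what the predictor can store or see, whereas our
predictors can store the entire history. Cifuentes et al.\ \cite{CFBM} extend an
argument of \cite{FMG} to show that probabilistic, quantum and counter automata
cannot \emph{beat} Markov predictors. Our question is whether one machine can keep
up with all of them.

Counting the configurations that can be told apart in $t$ steps is the classical
way of proving that a language cannot be recognized in real time \cite{HS,cole}.
Moore \cite{moore} proves limits of this type for recognizers with real-valued
states, and metric entropy is applied to approximation by recurrent networks in
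\cite{HGB}. Lemma~\ref{lem:key} is an average-case form of the counting method, in
which the machine may have seen any amount of data from the source. Storing tables
in the digits of a point of a Cantor set is a standard device of analog
computation \cite{SS}. The debt in Lemma~\ref{lem:sparse} follows Lindley's
queueing recursion \cite{lindley}, and combining two strategies through a clipped
function of their loss difference is familiar from, for example, \cite{KP}. To our
knowledge, the threshold $1/M$, the formula for the optimal regret, and the use of
Lemma~\ref{lem:dual} to match the counting bound are new.

\section{Conclusion}\label{sec:conclusion}

For finite $\X$ and $\Y$, the optimal asymptotic regret of a predictor with a
continuously updated memory is determined by the rate at which that memory can be
read. We do not know whether the infimum in Theorem~\ref{thm:exact} is always
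attained for $1/M<\alpha<1$. Our constructions show that the lower bounds cannot
be improved, but they keep an infinite table in the initial state and are not
practical algorithms. It would be interesting to find the optimal regret at a
finite horizon, against benchmarks of a given Markov order, where the dimension
$d$ and the constant $C$ should play a part.

\end{document}
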